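# CAUSAL ATTRIBUTION IN DETERMINISTIC SCENES: THE PRICE OF MISSING COUNTERFACTUAL LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal attribution is identified from videos alone when the scene determines the outcome of each action. In that case, the efficiency bound is the same with and without counterfactual labels, which suggests that such labels have no value. We ask when this is true. For scenes of dimension $d\ge2$ and outcome boundaries of smoothness $\gamma$, we determine the minimax error with $n$ videos and any number $m=o(n)$ of counterfactual labels, up to constant factors. Without labels, the efficiency bound is uniformly attainable if and only if $\gamma>1/\sqrt3$ for $d=2$, or $\gamma>d(d-1)/(d+2)$ for $d\ge3$. Existing product rate conditions lead to the stronger requirement $\gamma>d-1$. At or below our threshold, $m\gg n^{(d-1)/(\gamma+d-1)}$ labels are necessary and sufficient. The upper bounds allow unknown confounding by the scene, and the lower bounds hold even in a randomized experiment.

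## 1 INTRODUCTION

An embodied agent often needs to know whether its action caused what it saw. Suppose a robot taps an object on a ramp, and the object slides. The tap was necessary if the scene lies inside the region where tapped objects slide and outside the region where untapped objects slide. A video tests only one of these regions. A counterfactual label tests the other at the same scene, but such labels are expensive.

Anonymous (2026) estimate this attribution without counterfactual labels. They replace monotonicity by conditional independence of the potential outcomes, noting that it holds whenever the scene determines the outcome. This case is central to their real data, where repeated trials agree for 92 of 101 objects. Under determinism, the residual term of their influence function vanishes. Their efficiency bound then equals the asymptotic variance of an oracle that sees every counterfactual label. We ask whether an estimator can actually match this oracle, and how many labels it needs if it cannot.

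Three lines of work bear on this question. *Efficient estimators* of attribution require a product of two nuisance errors to be $o(n^{-1/2})$ (Tian & Wu, 2025; Anonymous, 2026). Here both nuisances jump across unknown boundaries, and their optimal rates verify this condition only for $\gamma>d-1$. *Estimators of attribution bounds* use a margin condition (Zhang et al., 2025), which every deterministic mechanism violates. *Volume estimators* beat $n^{-1/2}$ at every smoothness (Korostelev & Tsybakov, 1993; Gayraud, 1997; Reiß & Wahl, 2019). However, they concern one unknown region. Attribution depends on the overlap of two regions that are never observed at the same scene.

We make three contributions:

- We construct environments that are hard to attribute even when the action is randomized.
- We derive an estimator that matches the resulting lower bound, with no logarithmic gap. It pairs videos in thin cells that follow the estimated boundary.
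- We determine how many counterfactual labels $n$ ordinary videos are worth, and exactly when the efficiency bound is uniformly attainable.

## 2 PRELIMINARIES

We hold the other actions fixed and represent a video by $(Y,A,Z)$. The outcome $Y$ and action $A$ are binary. The scene representation is $Z=(X,U)\in[0,1]^k\times[0,1]$, where $k=d-1\ge1$. Let $K$ be a known kernel weight around the scene of interest, and put $\rho=AYK(Z)$. The local target of Anonymous (2026) and its supervised oracle are

$$\psi=\frac{\mathbb E[\rho Y_0]}{\mathbb E[\rho]},\qquad \widetilde\psi=\frac{\sum_{i=1}^n\rho_iY_{0,i}}{\sum_{i=1}^n\rho_i},\tag{1}$$

with $0/0=0$. For constant $K$, $1-\psi$ is the probability of necessity (Tian & Pearl, 2000). We observe $n$ i.i.d. videos. The first $m$ are *annotated*, meaning that both potential outcomes are revealed. Fix $\gamma>0$ and $L>2$, and let $s=\lceil\gamma\rceil-1$.

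**Assumption 1** (Deterministic outcomes). $Y=Y_A$, where $Y_a=\mathbb I\{U\le b_a(X)\}$ for unknown functions $b_a:[0,1]^k\to[1/4,3/4]$.

**Assumption 2** (Smooth boundaries). The partial derivatives of $b_a$ up to order $s$ are bounded by $L$. Those of order $s$ are $(\gamma-s)$-Hölder with constant $L$.

**Assumption 3** (Overlap). Write $\Pr(A=a,Z\in dz)=p_a(z)\,dz$. The functions $p_0,p_1,K$ take values in $[1/L,L]$, and $p_0$ is $L$-Lipschitz.

We denote this model by $\mathcal P$.

**Discussion of the assumptions.** Ass. 1 and 2 form the boundary fragment model of Korostelev & Tsybakov (1993). The boundaries may cross or coincide, so an action may help, hinder, or do nothing. Ass. 3 allows an unknown propensity and a Gaussian kernel of fixed bandwidth. With the scene taken to be $Z$, all five identification assumptions of Anonymous (2026) hold.

**Efficient estimation.** Under Ass. 1, their efficient influence function reduces to $\phi=\rho(Y_0-\psi)/\mathbb E[\rho]$. We call $\widehat\psi$ *uniformly efficient* if $\sqrt n(\widehat\psi-\psi-\mathbb P_n\phi)\to0$ in probability, uniformly over $\mathcal P$.

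**Scales.** With $\kappa=k/\min(\gamma,1)$, define

$$\varepsilon=n^{-\gamma/(\gamma+k)},\qquad N=n\varepsilon,\qquad \tau=N^{-1/(3+\kappa)},\qquad m_\star=n\tau^{1+\kappa},\qquad \Delta_{n,m}=\sqrt{\frac{\varepsilon}{m+m_\star}}.\tag{2}$$

Here $\varepsilon$ is the classical $L_1$ rate for learning one boundary. Note that $\Delta_{n,0}=\varepsilon\tau$, $m_\star\to\infty$, and $m_\star=o(n)$.

We partition $[0,1]^k$ into *blocks* $Q$ of side $\delta=1/\lceil n^{1/(\gamma+k)}\rceil$. Then $\delta^\gamma\asymp\varepsilon$, $\delta^{-k}\asymp N$, and $n\varepsilon\delta^k\le1$.

## 3 HARD ENVIRONMENTS

### 3.1 LIMITATIONS OF EXISTING CONSTRUCTIONS

The usual lower bound for a volume places an independent bump in each block. It gives the rate $\sqrt{\varepsilon/n}$, which is always $o(n^{-1/2})$. It therefore cannot show that labels matter. We instead change the relation between two nearly equal boundaries and randomize their common position. We also mix in blocks with unrelated boundaries. Otherwise, two nearby videos with different outcomes would reveal the change.

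### 3.2 CONSTRUCTION

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^k$ and $0\le\chi\le1$. On each block, with local coordinate $x\in[0,1]^k$, set

$$b_a=\tfrac12+\lambda\varepsilon\,\chi(x)\,h_a(x),\tag{3}$$

where $\lambda>0$ is a small constant. We draw $(h_0,h_1)$ independently across blocks from one of two priors, indexed by $\pm$.

**Signals.** Let $0<t\le1/2$. Let $\nu$ be the law of $\ell(x)=\alpha+\beta\cdot x$, with $(\alpha,\beta)$ uniform on $[-1,1]\times[0,1]^k$. All variables below are independent of $\ell$.

- For $\gamma\ge1$, set $h_1=\ell$ and $h_0=\ell+t\theta$ with $\theta\sim\sigma_\pm$. With $M=k+3$, the law $\sigma_+$ puts mass $2^{1-M}\binom Mi$ at $(i-1)/M$ for each even $i\in\{0,\dots,M\}$. The law $\sigma_-$ does the same for odd $i$.
- For $\gamma<1$, split $[0,1]^k$ into subcubes of side $1/\lfloor t^{-1/\gamma}\rfloor$, and let $\chi_i$ be the rescaled copy of $\chi$ on subcube $i$. Put $\Xi=t\sum_i\xi_i\chi_i$ with independent uniform signs $\xi_i$. Set $h_1=\ell+\Xi$. Under $+$, set $h_0=\ell-\Xi$. Under $-$, set $h_0=h_1$.

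In both cases, $h_0\ge h_1$ under the signal $-$, so the action is never necessary. Under the signal $+$, $\mathbb E\int\chi\,(h_1-h_0)_+\ge ct$ for small $t$.

**Masking.** Sec. C defines a fixed prior $\Lambda$ on a Hölder ball. The prior $\pm$ is the equal mixture of three components: the signal $\pm$, two independent draws from $\Lambda$, and one common draw from $\Lambda$.

**Proposition 1** (Lower bound). *Let $m=o(n)$. There is $c>0$ such that, for large $n$ and every estimator,*

$$\sup_{P\in\mathcal P:\ p_0=p_1=1/2}P\big(|\widehat\psi-\widetilde\psi|\ge c\,\Delta_{n,m}\big)\ge\tfrac14 .$$

*The same holds with $\psi$ in place of $\widetilde\psi$.*

Sec. D contains the proof. Informally, two videos with different actions coincide at the resolution of the signal with probability about $t^{1+\kappa}$ per block. Such a pair acts like one annotated video, which carries information of order $t^2$. This is the source of the exponent $3+\kappa$.

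## 4 METHODOLOGY

We impute the missing labels in Eq. (1). Split the videos into four folds by their index modulo four. To impute a fold $\mathcal I$, we use a second fold for the boundary, a third for the density, and the fourth, $\mathcal J$, for residuals.

### 4.1 PILOT ESTIMATES

Let $T_Q$ be the degree $s$ Taylor polynomial of $b_0$ at the centre of $Q$. Choose $C_1$ so that $|b_0-T_Q|\le C_1\varepsilon$ on $Q$ throughout the model. On each block, let $\widehat b$ be a polynomial of degree at most $s$, with values in $[0,1]$ on that block, such that

$$Y=1\ \Rightarrow\ U\le\widehat b(X)+C_1\varepsilon,\qquad Y=0\ \Rightarrow\ U\ge\widehat b(X)-C_1\varepsilon\tag{4}$$

for all pilot videos in the block with $A=0$. For large $n$, $T_Q$ satisfies these convex constraints. We take the solution of least $L_2$ norm and put $\widehat\mu(x,u)=\mathbb I\{u\le\widehat b(x)\}$.

Let $\widehat p$ be a histogram estimate of $p_0$ with bin side of order $n^{-1/(d+2)}$, clipped to $[1/L,L]$.

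### 4.2 OPTIMAL ESTIMATOR

Split each block into subcubes of side $\delta/\lceil\tau^{-1/\min(\gamma,1)}\rceil$. Cut the infinite column over each subcube along the graphs $\widehat b+j\tau\varepsilon$, $j\in\mathbb Z$. The resulting *cells* have a common volume $v\asymp m_\star/n^2$. Write $z\sim z'$ when two scenes share a cell, and define

$$G(z)=\frac1{|\mathcal J|\,v}\sum_{j\in\mathcal J}\mathbb I\{A_j=0,\ Z_j\sim z\}\,\frac{Y_j-\widehat\mu(Z_j)}{\widehat p(Z_j)}.\tag{5}$$

For $i\in\mathcal I$, the imputed label is

$$\widehat Y_i=\widehat\mu(Z_i)+\begin{cases}G(Z_i),&m<m_\star,\\[3pt] \dfrac{|\mathcal I|}{|\mathcal I\cap[m]|}\,\mathbb I\{i\le m\}\{Y_{0,i}-\widehat\mu(Z_i)\},&m\ge m_\star.\end{cases}\tag{6}$$

We rotate the folds and let $\widehat\psi$ be $\sum_i\rho_i\widehat Y_i/\sum_i\rho_i$, clipped to $[0,1]$.

**Proposition 2** (Upper bound). *For large $n$ and every $0\le m\le n$,*

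$$\sup_{P\in\mathcal P}\mathbb E|\widehat\psi-\widetilde\psi|\le C\Delta_{n,m}.$$

Sec. E contains the proof. Since $nv\to0$, most videos have no partner in their cell. The correction comes from the few matched pairs, whose expected number is of order $n^2v\asymp m_\star$. Neither $b_1$ nor $p_1$ is estimated.

## 5 RESULTS

### 5.1 THE VALUE OF A COUNTERFACTUAL LABEL

**Theorem 3** (Minimax rates). *For every $d\ge2$, $\gamma>0$, and $m=o(n)$, including $m=0$,*

$$\inf_{\widehat\psi}\sup_{P\in\mathcal P}\mathbb E|\widehat\psi-\widetilde\psi|\asymp\sqrt{\frac{\varepsilon}{m+m_\star}},\qquad \inf_{\widehat\psi}\sup_{P\in\mathcal P}\mathbb E|\widehat\psi-\psi|\asymp\frac1{\sqrt n}+\sqrt{\frac{\varepsilon}{m+m_\star}}.$$

In this sense, $n$ ordinary videos already contain $m_\star$ counterfactual labels. Buying $O(m_\star)$ labels does not improve the rate. For $\gamma\ge1$,

$$m_\star=n^{1-\frac{d(d-1)}{(d+2)(\gamma+d-1)}},\qquad \Delta_{n,0}=n^{-\frac{\gamma+(d-1)/(d+2)}{\gamma+d-1}}.$$

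**Corollary 4** (Attainability of the efficiency bound). *Let $\gamma_2=1/\sqrt3$ and $\gamma_d=d(d-1)/(d+2)$ for $d\ge3$. For $m=o(n)$, a uniformly efficient estimator exists if and only if*

$$\gamma>\gamma_d\qquad\text{or}\qquad m\big/n^{(d-1)/(\gamma+d-1)}\to\infty .$$

*For $m=0$, the minimax error is of order $n^{-1/2}$ if and only if $\gamma\ge\gamma_d$.*

Both results are proved in Sec. F. For example, take $\gamma=2$ and no labels. The oracle can be matched in dimensions two and three. In dimension four, its rate can be matched but its efficiency cannot. From dimension five on, even the rate is lost.

### 5.2 COMPARISON WITH MONOTONICITY

If $b_0\le b_1$ and the propensity is known, a standard correction comes within $O(\sqrt{\varepsilon/n})$ of the oracle (Sec. F). It is uniformly efficient for every $\gamma>0$. Since Prop. 1 also has a known propensity, the threshold is a cost of dropping monotonicity. Tab. 1 compares the rates.

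Table 1: Exponent $r$ in the distance $n^{-r}$ to the oracle when $m=0$. Uniform efficiency holds when $r>1/2$.

| $(d,\gamma)$ | Plug-in guarantee | Minimax (Thm. 3) | Monotone, known propensity |
|---|---|---|---|
| $(2,1/2)$ | 1/3 | **7/15** | 2/3 |
| $(2,1)$ | 1/2 | **5/8** | 3/4 |
| $(3,2)$ | 1/2 | **3/5** | 3/4 |
| $(4,2)$ | 2/5 | **1/2** | 7/10 |
| $(5,2)$ | 1/3 | **3/7** | 2/3 |

## 6 CONCLUSION

Determinism identifies attribution and removes the cost of missing labels from the efficiency bound. A minimax cost remains, and we have determined its order. It is negligible above an explicit smoothness threshold and polynomially larger than the sampling error below it.

## 7 LIMITATIONS AND FUTURE WORK

We assume a given scene representation, known smoothness, and boundaries that are graphs in a known direction. The lower bounds concern the worst case, so a particular environment may be easier. Annotated videos are a random subset, and selecting them near the boundary could reduce their number. Our results are asymptotic, and we report no experiments.

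## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Causal attribution from video via counterfactual estimation. Submission to ICLR 2027, 2026.

E. Arias-Castro, B. Pateiro-López, and A. Rodríguez-Casal. Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333, 2016.

G. Gayraud. Estimation of functionals of density support. *Mathematical Methods of Statistics*, 6, 1997.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

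M. Reiß and M. Wahl. Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli*, 25(4A):2597–2619, 2019.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

Z. Tian and P. Wu. Semiparametric efficient inference for the probability of necessary and sufficient causation. *Statistics in Medicine*, 44:e70242, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Zhang, R. Wang, and W. Miao. Statistical inference for the probability of necessity for causal attribution. arXiv:2504.08294, 2025.

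L. Zhou and X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307, 2026.

## A RELATED WORK

**Attribution.** Tian & Wu (2025) and Anonymous (2026) give efficiency bounds under conditional independence, with sufficient conditions for attaining them. Zhang et al. (2025) estimate attribution bounds under a margin condition. Shu & Li (2026) and Zhou & Sun (2026) establish sharp identification bounds. Our target is point identified, and our conditions for efficiency are both necessary and sufficient.

**Functionals of boundaries.** Splitting the sample to correct an estimated volume appears in Korostelev & Tsybakov (1993), Gayraud (1997), and Arias-Castro et al. (2016). The closest result is that of Reiß & Wahl (2019). For one planar support boundary with $\gamma\le1$, they estimate even the nonsmooth functional $\int|b|$ at rate $\sqrt{\varepsilon/n}$. Our target is a weighted version of $\int(b_1-b_0)_+$, and the second unknown boundary makes it polynomially harder. To our knowledge, the rates in Thm. 3 are new.

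**Borrowed techniques.** Eq. (5) is a second order correction in the sense of Robins et al. (2008), with separate folds as in Newey & Robins (2018). The annotated branch of Eq. (6) is the difference estimator of prediction-powered inference (Angelopoulos et al., 2023). The lower bound uses two fuzzy hypotheses (Tsybakov, 2009), moment matching (Lepski et al., 1999), and the Fourier slice argument from tomography (Natterer, 1986).

## B NOTATION

Constants $c,C>0$ depend only on $d,\gamma,L$ and may change between lines. We write $\mathsf H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$.

A *configuration* is a list $\mathbf z=(x_i,u_i)_{i\le j}$ in $\mathbb R^k\times\mathbb R$ with distinct $x_i$. A function $h$ *induces* the labelling $y_i=\mathbb I\{u_i\le h(x_i)\}$. A labelling is *admissible* if it is induced by some $\alpha+\beta\cdot x$ with $|\alpha|\le2$ and $\beta\in[0,1]^k$.

For a given slope $\beta$, the intercepts that induce $y$ form an interval $I_\beta$. Put

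$$e_\beta=\min_{y_i=0}(u_i-\beta\cdot x_i)-\max_{y_i=1}(u_i-\beta\cdot x_i),\qquad w_\beta=\min\{1,(e_\beta)_+\},$$

with $e_\beta=\infty$ for a constant or empty labelling. Then $I_\beta$ has length $(e_\beta)_+$, and it is nonempty exactly when $e_\beta>0$.

Let $\mathrm{sep}=1\wedge\min_{i\ne i'}\|x_i-x_{i'}\|_\infty$ and $\mathcal L(\mathbf x)=1+\log(1/\mathrm{sep})$. Bounding the logarithm by a sum over pairs gives

$$\int_{[-1,1]^{kj}}\mathcal L(\mathbf x)^2\,d\mathbf x\le C^j.\tag{7}$$

## C THE MASKING PRIOR

Fix a smooth $\zeta:\mathbb R^k\to[0,1]$ that equals one for $\|x\|_\infty\le1$ and zero for $\|x\|_\infty\ge2$. Let $\Lambda$ be the law of $\alpha+\beta\cdot x+g(x)$. Here $(\alpha,\beta)$ is uniform on $[-3k-3,3k+3]\times[-1,2]^k$. Independently, $g=0$ with probability $1/2$, and otherwise

$$g(x)=\frac{r^\gamma}{J}\sum_{i=1}^J\xi_i\,\zeta\Big(\frac{x-c_i}{r}\Big).$$

We draw $r=2^{-i}$ with probability $2^{-i}$ and $J=j$ with probability $2^{-j}$, for $i,j\ge1$. The signs $\xi_i$ and centres $c_i\in[0,1]^k$ are uniform. All these draws are independent.

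Every function drawn from $\Lambda$ or from a signal is bounded by $H=5k+4$ and has $\gamma$-Hölder norm at most $C$. Hence Eq. (3) satisfies Ass. 1 and 2 for small $\lambda$.

Let $\Lambda(y\mid\mathbf z)$ be the probability of inducing $y$. For a sufficiently large constant $C_2$, define

$$q_0=(\mathrm{sep}/2)^{C_2j},\qquad V(\mathbf z,y)=q_0+\int_{[-1,2]^k}w_\beta\,d\beta .$$

Both $V$ and $e_\beta$ are unchanged when the whole configuration is translated.

**Lemma 5** (Masking).

*(a) If all $x_i\in[0,1]^k$ and $y$ is admissible, then $\Lambda(y\mid\mathbf z)\ge cV(\mathbf z,y)$.*

*(b) If all $x_i\in[-1,1]^k$ and $\beta\in[0,1]^k$, then*

$$\int_{[-2H,2H]^j}\sum_y\frac{\mathbb I\{e_\beta>0\}}{V(\mathbf z,y)}\,d\mathbf u\le C^j\mathcal L(\mathbf x).$$

*Proof.* The case $j=0$ is immediate, so let $j\ge1$.

(a) Admissibility gives $u_i\le k+2$ when $y_i=1$, and $u_i\ge-k-2$ when $y_i=0$. Thus, for $\beta\in[-1,2]^k$, the closure of a nonempty $I_\beta$ meets $[-3k-2,3k+2]$. Its intersection with the range of $\alpha$ therefore has length at least $w_\beta$. The component $g=0$ gives $\Lambda(y\mid\mathbf z)\ge c\int w_\beta\,d\beta$.

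Next, consider the event that $r\in(\mathrm{sep}/8,\mathrm{sep}/4]$, $J=j$, $\|c_i-x_i\|_\infty\le r$, and $\xi_i=2y_i-1$ for all $i$. It has probability at least $\frac12r4^{-j}r^{kj}$. On this event, $g(x_i)=(2y_i-1)r^\gamma/j$. The labelling is then $y$ whenever $(\alpha,\beta)$ is coordinatewise within $r^\gamma/(j(k+2))$ of an admissible pair inducing $y$. That has probability at least $c(r^\gamma/j)^{k+1}$. The product is at least $q_0$ for large $C_2$.

(b) Constant labellings have $V\ge1$. Fix a nonconstant $y$, and define

$$V^\circ=\int_{[0,1]^k}w_{\beta'}\,d\beta',\qquad P^\circ=\int_{[0,1]^k}\mathbb I\{e_{\beta'}>0\}\,d\beta'.$$

For $\beta'\in[0,1]^k$, apply the shear $u_i\mapsto u_i+(\beta'-\beta)\cdot x_i$. It preserves measure and $q_0$, and maps $[-2H,2H]^j$ into $[-3H,3H]^j$. The new $e_{\beta'}$ equals the old $e_\beta$. The new $q_0+V^\circ$ is at most the old $V$, because $[0,1]^k+\beta-\beta'\subset[-1,2]^k$. Averaging over $\beta'$ bounds the integral for $y$ by

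$$\int_{[-3H,3H]^j}\frac{P^\circ}{q_0+V^\circ}\,d\mathbf u .$$

Now raise all points labelled zero by a common amount $a$. Every $e_{\beta'}$ increases by $a$. Thus $V^\circ$ is Lipschitz and nondecreasing in $a$, takes values in $[0,1]$, and satisfies $P^\circ\le\partial_aV^\circ+V^\circ$ almost everywhere. Along each such line in the cube, the integral in $a$ is at most

$$\log(1+1/q_0)+6H\le Cj\mathcal L(\mathbf x).$$

Parametrize these lines by the heights of the points labelled one and the heights of the points labelled zero relative to one of them. This change of variables has unit Jacobian, and its $j-1$ transverse coordinates have bounded ranges. Integrating them and summing over at most $2^j$ labellings proves the claim. □

## D PROOF OF PROP. 1

Let $B=[0,1]^k\times[-H,H]$. We bound the information in one block and then sum over blocks. The constants in the next two lemmas do not depend on $t$ or $\lambda$.

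### D.1 BLOCKS WITHOUT ANNOTATION

**Lemma 6.** *Let $\mathbf z^a$ contain $j_a$ points labelled by $h_a$, and put $j=j_0+j_1$. Let $q_\pm$ be the law of the labels $y=(y^0,y^1)$ under the prior $\pm$. Then*

$$\int_{B^j}\mathsf H^2(q_+,q_-)\,d\mathbf z^0d\mathbf z^1\le C^jt^{3+\kappa}.$$

*Proof.* The law of $h_1$ is the same under both priors, so we may assume $j_0\ge1$. Superscripts indicate the configuration used in $I_\beta$, $e_\beta$, and $V$. Let $D(y)$ be the difference between the label probabilities under the two signals. If $y^0$ and $y^1$ are admissible, the independent masking component and Lemma 5(a) give

$$\big(\sqrt{q_+(y)}-\sqrt{q_-(y)}\big)^2\le\frac{C\,D(y)^2}{V^0V^1}.\tag{8}$$

**Step 1 (averaging over translations).** Suppose $F\ge0$ satisfies, for a fixed probability measure $\varpi$ on $[0,1]^k$,

$$\int_{\mathbb R^d}F(\mathbf z^0+z,\mathbf z^1,y)\,dz\le C^jt^{3+\kappa}\int\mathbb I\{e^0_\beta>0,\ e^1_\beta>0\}\,\varpi(d\beta).\tag{9}$$

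For every $z\in B$, we have $B^{j_0}\subset(B-B)^{j_0}+z$. Averaging over $z\in B$ and using the translation invariance of $V^0$ gives

$$\int_{B^j}\sum_y\frac{F}{V^0V^1}\le\frac1{|B|}\int_{(B-B)^{j_0}\times B^{j_1}}\sum_y\frac{\int F(\mathbf z^0+z,\mathbf z^1,y)\,dz}{V^0V^1}\le C^jt^{3+\kappa}.\tag{10}$$

For the last inequality, insert Eq. (9). For each $\beta$, the integral factors over the two configurations, and Lemma 5(b) and Eq. (7) bound each factor.

**Step 2 (the case $\gamma\ge1$).** Every labelling produced by a signal is admissible. It therefore suffices to verify Eq. (9) for $F=D^2$, where $D$ is defined for all configurations by the same affine functions. Let $\sigma=\sigma_+-\sigma_-$. Its Fourier transform satisfies

$$|\widehat\sigma(\omega)|=2|\sin(\omega/2M)|^M\le2\min(1,|\omega|^M).$$

Define

$$g_\beta(\alpha)=\int\mathbb I\{\alpha+t\theta\in I^0_\beta\}\,\sigma(d\theta),\qquad f_\beta(a)=\frac12\int_{I^1_\beta\cap[-1,1]}g_\beta(\alpha-a)\,d\alpha .$$

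Since $\sigma$ has total mass zero, $g_\beta$ has compact support. Its distributional derivative is a signed sum of at most two translates of $\sigma$, reflected and scaled by $t$. Hence $|\widehat g_\beta(\omega)|\le2|\widehat\sigma(t\omega)|/|\omega|$. The indicator of a bounded interval has transform at most $2/|\omega|$ in modulus, so

$$|\widehat f_\beta(\omega)|\le C\,\omega^{-2}\min(1,|t\omega|^M)\,\mathbb I\{e^0_\beta>0,\ e^1_\beta>0\}.$$

Translating $\mathbf z^0$ by $(x,u)$ shifts $I^0_\beta$ by $u-\beta\cdot x$. The translated difference is therefore

$$D_{x,u}=\int_{[0,1]^k}f_\beta(u-\beta\cdot x)\,d\beta .$$

Its transform in $u$ is $\int\widehat f_\beta(\omega)e^{-\mathrm i\omega\beta\cdot x}d\beta$. This is in turn a Fourier transform in $\beta$, evaluated at $\omega x$. Plancherel's identity in $u$ and then in $x$ yields

$$\iint D_{x,u}^2\,dx\,du=(2\pi)^{k-1}\int_{[0,1]^k}\int_{\mathbb R}|\omega|^{-k}|\widehat f_\beta(\omega)|^2\,d\omega\,d\beta .$$

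Since $2M>k+3$, we have $\int|\omega|^{-k-4}\min(1,|t\omega|^{2M})\,d\omega=Ct^{k+3}$. As $\kappa=k$, Eq. (9) holds with $\varpi$ uniform.

**Step 3 (the case $\gamma<1$).** By convexity of $\mathsf H^2$, it suffices to prove the bound with the slope $\beta$ of the signal fixed. Call $u-\beta\cdot x$ the *height* of a point. A point is *sensitive* if its height is within $t$ of $\alpha$. All other points are labelled as by $\ell$. Each point is sensitive with probability at most $t$, so $\sum_y|D(y)|\le2jt$.

Given $\alpha$, labels in different subcubes are independent. By symmetry of the signs, their laws under the two signals agree unless some subcube contains a sensitive point from each configuration. These two points form a *close pair*: they belong to different configurations, their heights differ by at most $2t$, and $\|x-x'\|_\infty\le2t^{1/\gamma}$. Without a close pair, $D=0$.

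Call $(\mathbf z^0,\mathbf z^1)$ *crowded* if a third point has height within $2t$ of a member of a close pair. The crowded set has measure at most $C^jt^{2+\kappa}$. On it, $\mathsf H^2\le\sum_y|q_+-q_-|\le jt$. Its contribution is therefore at most $C^jt^{3+\kappa}$.

Otherwise, whenever the conditional laws differ, each configuration has exactly one sensitive point. Its labelling is then induced by slope $\beta$ with intercept $\alpha+t$, or with an intercept slightly below $\alpha-t$. Thus $D(y)\ne0$ implies that both labellings are admissible and that $e^0_\beta,e^1_\beta>0$. In Eq. (8), we may bound $D^2$ by

$$F=4j^2t^2\,\mathbb I\{\text{a close pair exists}\}\,\mathbb I\{e^0_\beta>0,\ e^1_\beta>0\}.$$

The translations of $\mathbf z^0$ that produce a close pair have measure at most $Cj^2t^{1+\kappa}$. Hence Eq. (9) holds with $\varpi$ concentrated at $\beta$, and Eq. (10) completes the proof. □

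### D.2 BLOCKS WITH ANNOTATION

**Lemma 7.** *Suppose both labels are revealed at each of $j\ge1$ points, and let $q_\pm$ be their law. Then $\int_{B^j}\mathsf H^2(q_+,q_-)\,d\mathbf z\le C^jt^2$.*

*Proof.* Every signal satisfies $|h_a-\ell|\le t$. Call point $i$ sensitive if $|u_i-\ell(x_i)|\le t$. Split the signal law into three parts, according to whether there are zero, one, or several sensitive points. The first part is the same under both signals. By Fubini's theorem, the mass of the last part integrates to at most $C^jt^2$. We may discard it at this cost, because

$$(\sqrt{a+b}-\sqrt{a'+b'})^2\le(\sqrt a-\sqrt{a'})^2+b+b'.$$

Suppose only point $i$ is sensitive. The remaining configuration $\mathbf z'$ then receives the same labelling $y'$ under both actions. Let $\mathcal E$ be the event that $\ell$ induces $y'$ on $\mathbf z'$ with no sensitive point there. Define

$$\Gamma(u)=\nu\big(\mathcal E,\ \ell(x_i)<u\big),\qquad S=\Gamma(u_i+t)-\Gamma(u_i-t),\qquad \Lambda_b=\Lambda\big((y',b)\mid\mathbf z\big),$$

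where $b\in\{0,1\}$ is the label of point $i$. Each of the four label pairs at $i$ receives mass at most $S$ from this part of the signal. Each receives mass at least $\Lambda_0\Lambda_1/3$ from masking. Indeed, the common draw covers equal labels, and the independent draws cover unequal labels. By Cauchy–Schwarz over $i$, the remaining squared Hellinger distance is at most $Cj$ times

$$\sum_{i,y':\,S>0}\frac{S^2}{\Lambda_0\Lambda_1}=\sum_{i,y':\,S>0}\frac{S}{\Lambda(y'\mid\mathbf z')}\Big(\frac S{\Lambda_0}+\frac S{\Lambda_1}\Big).\tag{11}$$

The equality uses $\Lambda_0+\Lambda_1=\Lambda(y'\mid\mathbf z')$. By Lemma 5(a), the first factor is at most

$$\frac{Ct}{V(\mathbf z',y')}\int_{[0,1]^k}\mathbb I\{e_\beta(\mathbf z',y')>0\}\,d\beta,\tag{12}$$

which does not depend on $u_i$.

On $\mathcal E\cap\{\ell(x_i)<u_i+t\}$, the function $\ell-t$ induces $(y',0)$. The law of $\ell-t$ is bounded by $C\Lambda$. Together with Lemma 5(a), this gives $\Lambda_0\ge c\{\Gamma(u_i+t)+q_0\}$ whenever $S>0$. Therefore,

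$$\int_{S>0}\frac S{\Lambda_0}\,du_i\le C\int_{\mathbb R}\log\frac{\Gamma(u+t)+q_0}{\Gamma(u-t)+q_0}\,du\le Ct\log(1+1/q_0)\le Cjt\mathcal L(\mathbf x).$$

The same argument applies to $\Lambda_1$, using $\ell+t$ and the upper tail of $\ell(x_i)$.

We now integrate Eq. (11) first over $u_i$, and then over the other heights using Eq. (12) and Lemma 5(b). Since removing a point cannot increase $\mathcal L$, the result is at most $C^jt^2\mathcal L(\mathbf x)^2$. Eq. (7) finishes the proof. □

### D.3 COMBINING THE BLOCKS

Additional labels can be ignored, so we may replace $m$ by $\max(m,\lceil m_\star\rceil)$. Set $t=(m\varepsilon)^{-1/2}\le\tau$. Then $\varepsilon t\asymp\Delta_{n,m}$.

**Step 1 (indistinguishability).** Draw independent Poisson numbers of ordinary and annotated videos, with means $2n$ and $2m$. In a block, only videos with $|U-1/2|\le H\lambda\varepsilon\chi(x)$ have labels that depend on $(h_0,h_1)$. Give them the coordinate $u=(U-1/2)/(\lambda\varepsilon\chi(x))$. They form Poisson processes on $B$. The intensity is at most $\lambda$ for the ordinary videos of each action and at most $2\lambda m/n$ for annotated videos. Scenes and actions have the same law under both priors.

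If these processes contain no annotated video, apply Lemma 6. Otherwise, reveal both labels at every point and apply Lemma 7. The squared Hellinger distance for the block is at most

$$\sum_{j_0+j_1\ge1}\frac{(C\lambda)^{j_0+j_1}}{j_0!\,j_1!}\,t^{3+\kappa}+\sum_{j_0,j_1\ge0,\ j_2\ge1}\frac{(C\lambda)^{j_0+j_1}(C\lambda m/n)^{j_2}}{j_0!\,j_1!\,j_2!}\,t^2\le C\lambda\Big(t^{3+\kappa}+\frac{t^2m}{n}\Big)\le\frac{C\lambda}N.$$

The $O(N)$ blocks are independent, so the total is at most $C\lambda$. Fix $\lambda$ so that the total variation distance is at most $1/4$. With probability tending to one, the Poisson samples contain at least $n-m$ ordinary and $m$ annotated videos. Subsampling shows that the original experiments are at distance at most $1/4+o(1)$.

**Step 2 (separation).** Given the boundaries, write $1-\psi=\Theta/\bar\rho$, with $\Theta=\mathbb E[\rho(1-Y_0)]\le C\varepsilon$ and $\bar\rho=\mathbb E\rho\ge c$. Under either prior, each is a constant plus $O(N)$ independent terms of size $O(1/n)$. Their standard deviations are thus $O(\sqrt{\varepsilon/n})$. The prior mean of $\bar\rho$ is the same under both priors, because the law of $b_1$ is. By Sec. 3.2, the prior means of $\Theta$ differ by at least $c\varepsilon t$.

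Hence $\psi=\psi_\pm+O_P(\sqrt{\varepsilon/n})$ for numbers with $|\psi_+-\psi_-|\ge c\varepsilon t$. The empirical versions of $\Theta$ and $\bar\rho$ have errors $O_P(\sqrt{\varepsilon/n})$ and $O_P(n^{-1/2})$. Since $\Theta\le C\varepsilon$, the same expansion holds for $\widetilde\psi$. Finally, $\sqrt{\varepsilon/n}=o(\varepsilon t)$ because $m=o(n)$.

Consider the test that selects whichever of $\psi_\pm$ is nearer to $\widehat\psi$. By Step 1, it errs with probability at least $3/8-o(1)$ under one prior. When it errs, $\widehat\psi$ is at distance at least $|\psi_+-\psi_-|/4$ from both $\psi$ and $\widetilde\psi$, except on an event of probability $o(1)$. □

## E PROOF OF PROP. 2

Put $R(x,u)=\mathbb I\{u\le b_0(x)\}-\widehat\mu(x,u)$. This function vanishes outside the unit cube and satisfies $R^2=|R|$. Let $\Pi$ denote averaging over cells. Densities and weights are extended by zero outside the cube.

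**Step 1 (pilot error).** Let $W_Q=1+\|\widehat b-T_Q\|_{\infty,Q}/\varepsilon$. Equivalence of norms on polynomials of degree at most $s$ gives

$$\|\nabla(\widehat b-T_Q)\|_{\infty,Q}\le C\delta^{-1}\|\widehat b-T_Q\|_{\infty,Q}.\tag{13}$$

Suppose $\|\widehat b-T_Q\|_{\infty,Q}>w\varepsilon$ with $w\ge8C_1$. Then $w\varepsilon<1$, since both polynomials take values in $[0,1]$. Split $Q$ into a sufficiently large constant number of equal subcubes. By Eq. (13), on one of them $\widehat b-T_Q$ has constant sign and modulus above $w\varepsilon/2$.

By Eq. (4), over that subcube the strip of thickness $w\varepsilon/4$ on the corresponding side of $b_0$ contains no pilot video with $A=0$. There are only a constant number of such strips. Each lies in the unit cube and receives such a video with probability at least $cw\varepsilon\delta^k\ge cw/n$ per draw. A union bound gives $\Pr(W_Q>1+w)\le Ce^{-cw}$. Consequently,

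$$\mathbb EW_Q\le C,\qquad \mathbb E\|R\|_1\le C\varepsilon.\tag{14}$$

**Step 2 (cell approximation).** Over the base of each column, the oscillation of $b_0-\widehat b$ is at most $CW_Q\tau\varepsilon$. For $\gamma\le1$, this holds because $\widehat b$ is constant on $Q$ and the base has side at most $\tau^{1/\gamma}\delta$. For $\gamma>1$, the side is at most $\tau\delta$, and we combine Eq. (13) with $|\nabla(b_0-T_Q)|\le C\varepsilon/\delta$.

The function $\widehat\mu$ is constant on each cell up to a null set. Thus $R$ is nonconstant on at most $CW_Q$ cells per column, each of thickness $\tau\varepsilon$. It follows that

$$\mathbb E\|R-\Pi R\|_1\le C\tau\varepsilon.\tag{15}$$

**Step 3 (density error).** The usual histogram bias and variance bounds give $\sup_z\mathbb E|\widehat p(z)-p_0(z)|\le Cn^{-1/(d+2)}$. This is at most $C\tau$, because $N\le n$ and $3+\kappa\ge d+2$. Put $R'=Rp_0/\widehat p$. The two pilots are independent, so Eq. (14) gives

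$$\mathbb E\|R'-R\|_1\le C\tau\varepsilon.\tag{16}$$

**Step 4 (bias and variance).** Condition on the pilots, and let $E_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\rho_i(\widehat Y_i-Y_{0,i})$.

First suppose $m<m_\star$, so that $\widehat Y_i-Y_{0,i}=(G-R)(Z_i)$. Let $f=Kp_1\mathbb I\{u\le b_1(x)\}$, which is bounded. Eq. (5) gives

$$\mathbb EG=\Pi R',\qquad \operatorname{Var}G(z)\le\frac{C\,\Pi|R|(z)}{nv}.$$

The mean of $E_{\mathcal I}$ is $\int f(\Pi R'-R)$. Its modulus is at most $C(\|R'-R\|_1+\|\Pi R-R\|_1)$.

Given the fold $\mathcal J$, the variance of $E_{\mathcal I}$ is at most $Cn^{-1}\int(G^2+R^2)$. Its expectation is at most $C\|R\|_1\{n^{-1}+(n^2v)^{-1}\}$. The mean given $\mathcal J$ is

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}(1-A_j)\frac{\Pi f(Z_j)\,R(Z_j)}{\widehat p(Z_j)}-\int fR,$$

whose variance is at most $C\|R\|_1/n$. Since $n^2v\asymp m_\star\le n$, the total variance is at most $C\|R\|_1/m_\star$. Averaging over the pilots with Eqs. (14)–(16) gives

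$$\mathbb E|E_{\mathcal I}|\le C\tau\varepsilon+C\sqrt{\varepsilon/m_\star}\le C\Delta_{n,m}.$$

If $m\ge m_\star$, then $E_{\mathcal I}$ is the average of $\rho R$ over $\mathcal I\cap[m]$ minus its average over $\mathcal I$. It has conditional mean zero and variance at most $C\|R\|_1/m$. Again $\mathbb E|E_{\mathcal I}|\le C\Delta_{n,m}$.

**Step 5 (normalisation).** We have $\mathbb E\rho\ge c$. By Chebyshev's inequality, $\mathbb P_n\rho\ge c/2$ except with probability $O(1/n)$. On this event, $|\widehat\psi-\widetilde\psi|\le C\sum_{\mathcal I}|E_{\mathcal I}|$. Otherwise, the difference is at most one. Since $1/n\le C\Delta_{n,m}$, the claim follows. □

## F PROOF OF THM. 3 AND COR. 4

**Minimax rates.** Props. 1 and 2 give the first statement of Thm. 3. For the second, the upper bound follows from Prop. 2 and $\mathbb E|\widetilde\psi-\psi|\le Cn^{-1/2}$. Prop. 1 gives the lower bound $c\Delta_{n,m}$.

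To obtain the lower bound $cn^{-1/2}$, fix $b_0=1/2$, $b_1=3/4$, and $p_0=1/2$. Compare $p_1=1/2$ with

$$p_1=\tfrac12+n^{-1/2}\big(\mathbb I\{u\le\tfrac14\}-\mathbb I\{\tfrac12<u\le\tfrac34\}\big).$$

The targets differ by at least $cn^{-1/2}$. The $\chi^2$ divergence per video is $O(1/n)$, even with annotation. Le Cam's two point bound completes the proof of Thm. 3.

**Attainability.** Uniformly over $\mathcal P$,

$$\widetilde\psi-\psi-\mathbb P_n\phi=\mathbb P_n\phi\,\Big(\frac{\mathbb E\rho}{\mathbb P_n\rho}-1\Big)=O_P(1/n).$$

Uniform efficiency is therefore equivalent to $\widehat\psi-\widetilde\psi=o_P(n^{-1/2})$ uniformly. By Props. 1 and 2, this is possible exactly when $n\Delta_{n,m}^2=N/(m+m_\star)\to0$.

By Eq. (2), $m_\star/N$ is a power of $n$ whose exponent has the sign of

$$\gamma-k\,\frac{1+\kappa}{3+\kappa}.$$

For $\gamma\ge1$, this is $\gamma-d(d-1)/(d+2)$. For $\gamma<1$, it has the sign of $3\gamma^2-k^2$. In every dimension, it therefore has the sign of $\gamma-\gamma_d$. Both claims of Cor. 4 follow. □

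**The monotone comparison.** If $b_0\le b_1$, then $\rho Y_0=AKY_0$. With known $p_1/p_0$, estimate its average on each fold by the average of

$$AK\widehat\mu+(1-A)K\,\frac{p_1}{p_0}\,(Y-\widehat\mu).$$

The error is the average of $KR\{(1-A)p_1/p_0-A\}$. It has conditional mean zero and variance at most $C\|R\|_1/n$. Eq. (14) and Step 5 of Sec. E give the rate $\sqrt{\varepsilon/n}$ stated in Sec. 5.2.
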